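# Relative Entropy and Optimal Transport Generate All Additive Distributionally Robust Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust learning is usually built on relative entropy or on a Wasserstein distance, and each choice is known to act as a regularizer. We determine what other choices there are. Consider any criterion that scores a loss function against an empirical distribution. Require only that it be monotone, be additive over independent data sources, and obey data processing for channels that do not expand the $p$-Wasserstein distance. We prove that these criteria are exactly the limits of *entropy–transport networks*. In such a network, an adversary places a distribution at each node of a graph, paying relative entropy at the nodes and transport cost on the edges. The classification holds for every $p\in[1,\infty)$ and at every level of robustness. Convexity and the worst-case form are conclusions rather than assumptions. Neither trees nor networks of bounded size suffice. We also classify the corresponding statistical distances and compute the regularizer that a network induces.

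*Key words:* distributionally robust optimization; Wasserstein distance; relative entropy; data processing; regularization

## 1. Introduction

A learning algorithm sees an empirical distribution $P$ on a data space $\mathcal Z$ and must score each candidate loss $f=\ell_\beta$. The sample average $Pf$ tends to be optimistic. Distributionally robust optimization (DRO) replaces it by a worst case:

$$\min_\beta R_P(\ell_\beta),\qquad R_P(f)=\sup_Q\{Qf-D(Q,P)\}.\tag{1}$$

For convex $D$, the version with a constraint $D(Q,P)\le\alpha$ reduces to (1) by Lagrangian duality.

Gao, Chen and Kleywegt (2017) showed that a small Wasserstein ball acts as a penalty on the gradient norm of the loss. They contrasted this with $\phi$-divergence balls, which penalize the variance, and proposed robustness as a principle from which regularizers can be derived. That principle still leaves $D$ to be chosen. Are transport and entropy two convenient options among many, or are they forced on us?

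We answer this without assuming the form (1). We impose three requirements that the Wasserstein and relative entropy models both meet: monotonicity, additivity over independent data sources, and data processing. Our contributions are as follows.

1. **A complete classification.** The criteria meeting these requirements are exactly the limits of
$$\sup_{(Q_v)}\Big\{\sum_v w_v\,Q_vf-\sum_v a_v\,\mathrm{KL}(Q_v\|P)-\sum_{\{u,v\}}c_{uv}\,W_p^p(Q_u,Q_v)\Big\},$$
where $v$ ranges over the nodes of a finite weighted graph. In particular, each of them is a DRO model. The proof shows that these networks decide exactly when large samples from one learning problem can simulate those of another (Section 3.1).

2. **New models.** Graphs with cycles and graphs of unbounded size are both needed (Section 3.2).

3. **A classification of statistical distances.** Every lower semicontinuous divergence that tensorizes and obeys data processing is a limit of networks with one distinguished node (Section 4).

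4. **Regularization.** Every connected network with a positive entropy weight asymptotically penalizes the variance plus a power of the gradient norm, with explicit coefficients (Section 5).

### 1.1. Related Work

*On robustness and regularization.* First-order expansions are known for divergence balls (Lam 2016), for Wasserstein balls (Gao et al. 2017, Bartl et al. 2021), and for several other sets (Gotoh et al. 2020). Infimal convolutions of entropy and transport are studied by Dupuis and Mao (2022) and Birrell and Shen (2026). Blanchet et al. (2023) embed both families in a lifted transport problem. Each of these works starts from a chosen model, whereas we characterize the whole class.

*On axiomatic characterizations.* The closest results we know of concern data spaces without a metric. There, data processing, tensorization and continuity single out relative entropy (Matsumoto 2010, Wilming et al. 2017). Monotone additive statistics are mixtures of entropic certainty equivalents (Mu et al. 2024), and the risk-averse ones are the limits of our networks without edges. Cruz et al. (2026) classify tensorizable $f$-divergences. None of these frameworks contains Wasserstein DRO.

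*On the methods.* Classifying additive monotone quantities through large-sample conversions and a separation argument follows Fritz (2017) and Mu et al. (2021). The last step of Proposition 2 adapts Matsumoto's reverse test. Gozlan (2009) combined Sanov's theorem with the Lipschitz property of the empirical measure, as we do. Proposition 1 resembles the duality for linear relaxations of valued constraint problems (Thapper and Živný 2012). The main new step is a channel that is exactly nonexpansive, reproduces the nominal law exactly, and is controlled on every input sample.

Section 2 sets up the problem and Section 3 proves the classification. Sections 4 and 5 treat statistical distances and regularization, and Section 6 concludes. The Appendix collects auxiliary results.

## 2. Preliminary

**Notation.** Fix $p\in[1,\infty)$. A data space is any metric space $(\mathcal Z,d)$, and products carry the metric $(d_1^p+d_2^p)^{1/p}$. We write $\mathcal P(\mathcal Z)$ for the *finitely supported* probability measures on $\mathcal Z$. We set $Qf=\mathbb E_Q[f]$, $\operatorname{osc}f=\sup f-\inf f$, and $\mathrm{TV}(\mu,\nu)=\max_A|\mu(A)-\nu(A)|$. Relative entropy is denoted by $\mathrm{KL}$, and $W_p^p(\mu,\nu)$ is the minimum of $\mathbb E\,d(X,Y)^p$ over couplings. The empirical distribution of $x\in\mathcal Z^n$ is $\tau_x$, and $\mathcal T_n=\{\tau_x:x\in\mathcal Z^n\}$. We use the convention $0\cdot\infty=0$.

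Both $\mathrm{KL}$ and $W_p^p$ are jointly convex. For measures $\mu,\nu$ on a product space, with marginals $\mu_i,\nu_i$,

$$\mathrm{KL}(\mu\|P_1\otimes P_2)\ge\sum_i\mathrm{KL}(\mu_i\|P_i),\qquad W_p^p(\mu,\nu)\ge\sum_iW_p^p(\mu_i,\nu_i),\tag{2}$$

with equality when $\mu$ and $\nu$ are product measures.

**Definition 1 (Nonexpansive channel).** A channel is a map $K:\mathcal Z\to\mathcal P(\mathcal Z')$. It acts on measures by $\mu K=\sum_z\mu(z)K(z)$ and on losses by $(Kf)(z)=K(z)f$. It is *nonexpansive* if $W_p(K(z),K(\tilde z))\le d(z,\tilde z)$ for all $z,\tilde z$.

A nonexpansive channel increases neither $\mathrm{KL}$ nor $W_p$. Examples include 1-Lipschitz feature maps, independent additive noise, and bootstrap resampling. For $p=1$, the condition says that $K$ turns 1-Lipschitz losses into 1-Lipschitz losses.

**Definition 2 (Admissible criterion).** An *instance* is a triple $I=(\mathcal Z,P,f)$ with $P\in\mathcal P(\mathcal Z)$ and $f:\mathcal Z\to\mathbb R$ bounded. It is *finite* if $\mathcal Z$ is finite. The product $I_1\times I_2$ has distribution $P_1\otimes P_2$ and loss $f_1(z_1)+f_2(z_2)$.

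A *criterion* assigns a real number $R(I)=R_P(f)$ to each instance and is determined by finite scenario sets:

$$R(\mathcal Z,P,f)=\sup\{R(F,P,f|_F):\ \operatorname{supp}P\subset F\subset\mathcal Z,\ F\text{ finite}\}.\tag{3}$$

It is *admissible* if the following hold.

- **(A1) Monotonicity.** If $f\le g+t$ with $t\in\mathbb R$, then $R_P(f)\le R_P(g)+t$.
- **(A2) Additivity.** $R(I_1\times I_2)=R(I_1)+R(I_2)$.
- **(A3) Data processing.** $R_P(Kf)\le R_{PK}(f)$ for every nonexpansive channel $K$.

For a model of the form (1), condition (A3) follows from $D(QK,PK)\le D(Q,P)$. In words, processing the data does not magnify an error in their distribution. On finite spaces, (3) already follows from (A3).

By (A1), $R_P(f+t)=R_P(f)+t$. By (A3), $R$ is invariant under isometries. Hence, by (A2), it vanishes on the one-point instance with zero loss, which we regard as the empty product.

**Definition 3 (Entropy–transport network).** A network $N$ consists of a finite node set $V$ and three kinds of weights:

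- loss weights $w_v\ge0$ with $\sum_vw_v=1$;
- entropy weights $a_v\in[0,\infty]$;
- transport weights $c_{uv}\in[0,\infty)$ on unordered pairs. The pairs with $c_{uv}>0$ are its edges.

A *configuration* is a family $\mathbf Q=(Q_v)_{v\in V}$ in $\mathcal P(\mathcal Z)$. Its penalty and the value of the network are

$$\Pi(\mathbf Q)=\sum_va_v\mathrm{KL}(Q_v\|P)+\sum_{\{u,v\}}c_{uv}W_p^p(Q_u,Q_v),\qquad R^N_P(f)=\sup_{\mathbf Q}\Big\{\sum_vw_vQ_vf-\Pi(\mathbf Q)\Big\}.$$

A weight $a_v=\infty$ forces $Q_v=P$. Taking $Q_v\equiv P$ shows that $Pf\le R_P^N(f)\le\sup f$.

**Example 1 (Wasserstein DRO).** Two nodes with $a_0=\infty$, $a_1=0$, $w_1=1$ and $c_{01}=\lambda$ give (1) with $D=\lambda W_p^p$.

**Example 2 (Entropy and hybrids).** A single node with $0<a<\infty$ gives $a\log Pe^{f/a}$. Taking $0<a_0<\infty$ in Example 1 gives the infimal convolution of entropy and transport. Taking $0<a_1<\infty$ instead gives their sum.

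**Lemma 1.** *Every $R^N$ is an admissible criterion. A convex combination of network values is a network value.*

*Proof of Lemma 1.* Properties (3) and (A1) are immediate. For (A2), apply (2) to products of configurations for one inequality, and to marginals of configurations for the other. For (A3), replace $Q_v$ by $Q_vK$. This does not increase the penalty, and $(Q_vK)f=Q_v(Kf)$. Finally, $\theta R^N+(1-\theta)R^{N'}$ is the value of the disjoint union of $N$ and $N'$, with their weights multiplied by $\theta$ and $1-\theta$ respectively. ∎

## 3. Equivalence between Admissibility and Network Robustness

Section 3.1 proves the converse of Lemma 1. Section 3.2 shows that the two natural subclasses of networks are too small.

### 3.1. The Representation Theorem

**Theorem 1 (Representation).** *A criterion $R$ is admissible if and only if, for all instances $I_1,\dots,I_k$ and every $\varepsilon>0$, there is a network $N$ with*

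$$|R(I_j)-R^N(I_j)|\le\varepsilon,\qquad j=1,\dots,k.$$

*In that case a single sequence of networks satisfies $R^{N_m}(I)\to R(I)$ for every finite instance $I$.*

**Remark 1.** No axiom can be dropped. The mean–variance criterion violates only (A1), conditional value-at-risk violates only (A2), and $-\log Pe^{-f}$ violates only (A3). The distance $W_p$ enters the hypotheses through Definition 1, whereas relative entropy does not enter them at all.

Theorem 1 is derived from the following comparison of learning problems in large samples. Write $\bar f(x)=\tau_xf$ for the empirical loss of a sample $x$.

**Theorem 2 (Large-sample comparison).** *Let $I=(\mathcal Z,P,f)$ be a finite instance and $I'=(\mathcal Z',P',f')$ any instance. The following are equivalent.*

*(a) $R^N(I)\le R^N(I')$ for every network $N$.*

*(b) For every $\varepsilon>0$ and all large $n$, there is a nonexpansive channel $K$ from $\mathcal Z^n$ to $\mathcal Z'^n$ with*
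$$P^{\otimes n}K=P'^{\otimes n}\qquad\text{and}\qquad K\bar f'(x)\ge\bar f(x)-\varepsilon\quad\text{for all }x\in\mathcal Z^n.$$

*(c) $R(I)\le R(I')$ for every admissible $R$.*

The proof rests on two propositions. The first produces a map between distributions, and the second turns such a map into a channel between samples.

Let $\mathcal M\subset\mathcal P(\mathcal Z)$ be finite and contain $P$. Call $\Phi:\mathcal M\to\mathcal P(\mathcal Z')$ a *$\zeta$-contraction* if $\Phi(P)=P'$ and, for all $\mu,\nu\in\mathcal M$,

$$\mathrm{KL}(\Phi(\mu)\|P')\le\mathrm{KL}(\mu\|P)+\zeta,\qquad W_p^p(\Phi(\mu),\Phi(\nu))\le W_p^p(\mu,\nu)+\zeta.$$

Unlike a channel, $\Phi$ need not be affine.

**Proposition 1 (From networks to contractions).** *Assume (a). For every such $\mathcal M$ and every $\zeta>0$, there is a $\zeta$-contraction with $\Phi(\mu)f'\ge\mu f-\zeta$ for all $\mu\in\mathcal M$.*

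*Proof of Proposition 1.* Let $\mathcal M_0=\{\mu\in\mathcal M:\mu\ll P,\ \mu\ne P\}$. Let $\mathcal C$ be the convex set of maps $\Phi$ with $\Phi(P)=P'$ and $\Phi(\mu)\ll P'$ for $\mu\in\mathcal M_0$. The following functions of $\Phi$ are finite and convex on $\mathcal C$:

$$\begin{aligned}&\mu f-\Phi(\mu)f', &&\mu\in\mathcal M,\\ &\mathrm{KL}(\Phi(\mu)\|P')-\mathrm{KL}(\mu\|P), &&\mu\in\mathcal M_0,\\ &W_p^p(\Phi(\mu),\Phi(\nu))-W_p^p(\mu,\nu), &&\{\mu,\nu\}\subset\mathcal M.\end{aligned}\tag{4}$$

It suffices to make all of them smaller than $\zeta$. Suppose this is impossible. Lemma 2 in the Appendix gives nonnegative multipliers $w_\mu,a_\mu,c_{\mu\nu}$ for the three rows such that, for every $\Phi\in\mathcal C$,

$$\sum w_\mu\Phi(\mu)f'-\sum a_\mu\mathrm{KL}(\Phi(\mu)\|P')-\sum c_{\mu\nu}W_p^p(\Phi(\mu),\Phi(\nu))\le L-\zeta,\tag{5}$$

where

$$L=\sum w_\mu\,\mu f-\sum a_\mu\mathrm{KL}(\mu\|P)-\sum c_{\mu\nu}W_p^p(\mu,\nu).$$

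The total $\omega=\sum w_\mu$ is positive. Otherwise $\Phi\equiv P'$ would give $0\le L-\zeta\le-\zeta$.

Build a network $N$ on the node set $\mathcal M$ as follows. Set $a_P=\infty$, and set $a_\mu=0$ when $\mu\not\ll P$. Increase each $a_\mu$ with $\mu\in\mathcal M_0$ by a number $\rho>0$ satisfying $\rho\sum_{\mathcal M_0}\mathrm{KL}(\mu\|P)<\zeta$. Then divide all weights by $\omega$.

Every configuration on $\mathcal Z'$ with finite penalty lies in $\mathcal C$, so (5) gives $\omega R^N(I')\le L-\zeta$. The configuration $Q_\mu=\mu$ on $\mathcal Z$ gives $\omega R^N(I)>L-\zeta$. This contradicts (a). ∎

**Proposition 2 (From contractions to channels).** *Let $\mathcal Z$ be finite, $P\in\mathcal P(\mathcal Z)$, $P'\in\mathcal P(\mathcal Z')$ and $\varepsilon\in(0,1)$. There is a function $s:\mathcal P(\mathcal Z)\to[0,1]$ with*

$$(1-s(\mu))\,\mathrm{TV}(\mu,P)\le\varepsilon\tag{6}$$

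*for which the following holds when $n$ is large. Given any $n^{-2}$-contraction $\Phi$ on $\mathcal T_n\cup\{P\}$, put*

$$\Psi(\mu)=s(\mu)\Phi(\mu)+(1-s(\mu))P'.$$

*Then there is a nonexpansive channel $K$ from $\mathcal Z^n$ to $\mathcal Z'^n$ with*

$$P^{\otimes n}K=P'^{\otimes n}\qquad\text{and}\qquad\mathrm{TV}\big(K(x),\Psi(\tau_x)^{\otimes n}\big)\le\varepsilon\quad\text{for all }x.$$

*Proof of Proposition 2.* If $\mathcal Z$ is a single point, take $K\equiv P'^{\otimes n}$. Otherwise let $b$ and $B$ be the smallest and largest nonzero values of $d^p$ on $\mathcal Z$. Then

$$b\,\mathrm{TV}(\mu,\nu)\le W_p^p(\mu,\nu),\qquad W_p^p(\mu,P)\le W_p^p(\mu,\nu)+B\,\mathrm{TV}(\nu,P).\tag{7}$$

The second bound follows by gluing an optimal coupling of $(\mu,\nu)$ to a maximal coupling of $(\nu,P)$. Let $S$ and $S'$ be the supports of $P$ and $P'$. No constant below depends on $\Phi$.

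*Step 1: collapse a neighborhood of $P$.* Put $\theta=\varepsilon b/(2B)$ and $\delta=\varepsilon e^{-1/\theta}$, and define

$$s(\mu)=\min\Big\{1-\varepsilon,\ \theta\log_+\frac{\mathrm{TV}(\mu,P)}{\delta}\Big\}.$$

We have $s(\mu)=1-\varepsilon$ when $\mathrm{TV}(\mu,P)\ge\varepsilon$, which gives (6). We also have $\Psi(\mu)=P'$ when $\mathrm{TV}(\mu,P)\le\delta$.

Take $\mu,\nu\in\mathcal T_n$, labeled so that $r=\mathrm{TV}(\mu,P)\ge r'=\mathrm{TV}(\nu,P)$. Write $s=s(\mu)$ and $s'=s(\nu)$, so that $s\ge s'$. Then

$$(s-s')r'\le\theta r'\log(r/r')\le\theta(r-r')\le\theta\,\mathrm{TV}(\mu,\nu),$$

and the resulting bound is trivial if $r'=0$. Joint convexity, the contraction property and (7) give

$$\begin{aligned}W_p^p(\Psi(\mu),\Psi(\nu))&\le s'W_p^p(\Phi(\mu),\Phi(\nu))+(s-s')W_p^p(\Phi(\mu),\Phi(P))\\&\le sW_p^p(\mu,\nu)+B(s-s')r'+n^{-2}\\&\le(1-\varepsilon/2)W_p^p(\mu,\nu)+n^{-2}.\end{aligned}$$

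Define $K_0(x)=\Psi(\tau_x)^{\otimes n}$. Coupling through a uniformly random coordinate shows that $nW_p^p(\tau_x,\tau_{\tilde x})\le d(x,\tilde x)^p$. Therefore

$$W_p^p(K_0(x),K_0(\tilde x))\le(1-\varepsilon/2)\,d(x,\tilde x)^p+n^{-1}.\tag{8}$$

*Step 2: remove large deviations of the output.* Call $x$ *atypical* if $x\in S^n$ and $\mathrm{TV}(\tau_x,P)>\delta$. For such $x$, Pinsker's inequality gives $\mathrm{KL}(\tau_x\|P)\ge2\delta^2$. Put $\gamma=\varepsilon\delta^2/2$. For large $n$, convexity yields

$$\mathrm{KL}(\Psi(\tau_x)\|P')\le(1-\varepsilon)\mathrm{KL}(\tau_x\|P)+n^{-2}\le\mathrm{KL}(\tau_x\|P)-2\gamma.$$

In particular $\Psi(\tau_x)\in\mathcal P(S')$. Let

$$G_x=\{y\in S'^n:\ \mathrm{KL}(\tau_y\|P')\le\mathrm{KL}(\tau_x\|P)-\gamma\}.$$

The function $\mathrm{KL}(\cdot\|P')$ is uniformly continuous on $\mathcal P(S')$. Hence there is $\rho>0$, depending only on $P'$ and $\gamma$, such that every $y\in S'^n$ with $\mathrm{TV}(\tau_y,\Psi(\tau_x))\le\rho$ lies in $G_x$. By Lemma 3(iii), $K_0(x)$ puts mass at most $\eta_n=2^{|S'|}e^{-2n\rho^2}$ outside $G_x$.

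Let $K_1(x)$ be $K_0(x)$ conditioned on $G_x$ if $x$ is atypical, and let $K_1(x)=K_0(x)$ otherwise. Then

$$\mathrm{TV}(K_1(x),K_0(x))\le\eta_n,\qquad W_p(K_1(x),K_0(x))\le e_n:=(n\eta_n)^{1/p}\operatorname{diam}S'\to0.$$

Distinct samples satisfy $d(x,\tilde x)^p\ge b$. So (8) and the triangle inequality give

$$\frac{W_p(K_1(x),K_1(\tilde x))}{d(x,\tilde x)}\le\Big(1-\frac\varepsilon2+\frac1{nb}\Big)^{1/p}+\frac{2e_n}{b^{1/p}}.$$

The right side is at most $1$ for large $n$. Thus $K_1$ is nonexpansive.

*Step 3: match the nominal law exactly.* Take $n$ large enough that $\eta_n\le1/2$. For atypical $x$, Lemma 3(ii) and the definition of $G_x$ give the pointwise bound

$$K_1(x)\le2e^{n\mathrm{KL}(\tau_x\|P)-n\gamma}\,P'^{\otimes n}.$$

Every other $x\in S^n$ has $K_1(x)=P'^{\otimes n}$. Summing over empirical distributions with Lemma 3(i), we obtain

$$P^{\otimes n}K_1\le(1+\xi_n)P'^{\otimes n},\qquad\xi_n=2(n+1)^{|\mathcal Z|}e^{-n\gamma}.$$

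Therefore $\Lambda=\big[(1+\xi_n)P'^{\otimes n}-P^{\otimes n}K_1\big]/\xi_n$ is a probability measure. Set

$$K(x)=\frac{K_1(x)+\xi_n\Lambda}{1+\xi_n}.$$

This channel is nonexpansive by joint convexity, and $P^{\otimes n}K=P'^{\otimes n}$. Finally, $\mathrm{TV}(K(x),K_0(x))\le\eta_n+\xi_n\le\varepsilon$ for large $n$. ∎

We can now prove both theorems.

*Proof of Theorem 2.* Assume (a). Apply Proposition 1 with $\mathcal M=\mathcal T_n\cup\{P\}$ and $\zeta=n^{-2}$, and then apply Proposition 2. The loss bounds at $\mu$ and at $P$, together with (6), give

$$\Psi(\mu)f'\ge s(\mu)\,\mu f+(1-s(\mu))Pf-n^{-2}\ge\mu f-\varepsilon\operatorname{osc}f-n^{-2}.$$

Hence $K\bar f'\ge\bar f-\varepsilon(\operatorname{osc}f+\operatorname{osc}f')-n^{-2}$. Since $\varepsilon$ is arbitrary, (b) follows.

Assume (b), and let $R$ be admissible. Using (A2), (A1), (A3) and (A2) in turn,

$$nR(I)=R_{P^{\otimes n}}(n\bar f)\le R_{P^{\otimes n}}\big(K(n\bar f')\big)+n\varepsilon\le R_{P'^{\otimes n}}(n\bar f')+n\varepsilon=nR(I')+n\varepsilon.$$

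This proves (c). By Lemma 1, (c) implies (a). ∎

*Proof of Theorem 1.* Each case of (A1)–(A3) is a closed condition on at most three values of $R$. The "if" part therefore follows from Lemma 1.

Conversely, let $R$ be admissible. Let $\mathcal K\subset\mathbb R^k$ be the closure of the set of vectors $(R^N(I_j))_{j\le k}$. It is compact, and it is convex by Lemma 1. Suppose $(R(I_j))_{j\le k}\notin\mathcal K$. Strict separation gives $m\in\mathbb R^k$ and $t\in\mathbb R$ with

$$\sup_N\sum_jm_jR^N(I_j)<t<\sum_jm_jR(I_j).$$

Because $\mathcal K$ is bounded, we may perturb $m$ to be rational. After rescaling $(m,t)$, the $m_j$ are integers.

Let $I$ be the product of $m_j$ copies of $I_j$ over all $j$ with $m_j>0$. Let $I'$ be the product of $|m_j|$ copies of $I_j$ over all $j$ with $m_j<0$, with the constant $t$ added to its loss. By additivity,

$$R^N(I)\le R^N(I')\ \text{ for every }N,\qquad\text{while}\qquad R(I)>R(I').$$

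By (3), both statements persist when $I$ is restricted to a suitable finite scenario set. This contradicts Theorem 2.

For the last assertion, enumerate the finite instances with rational distances, probabilities and losses, up to relabeling. Choose $N_m$ within $1/m$ of $R$ on the first $m$ of them. Every finite instance is a limit of rational instances with the same support. To approximate its metric, first add a small constant to all nonzero distances, which makes the triangle inequalities strict. Lemma 4 bounds the resulting error uniformly over admissible criteria, so the convergence extends to all finite instances. ∎

**Corollary 1.** *Let $R$ be admissible.*

*(i) $R_P(f)$ is convex in $f$ and concave in $P$. For compact $\mathcal Z$ and continuous $f$, it has the form (1). Here $Q$ ranges over Borel probability measures, $D\ge0$ is jointly convex, and $D(P,P)=0$.*

*(ii) Fix $(\mathcal Z,P)$ and a loss class $\{\ell_\beta\}$ that is totally bounded in the supremum norm. For every $\varepsilon>0$, some network satisfies $\sup_\beta|R_P(\ell_\beta)-R^N_P(\ell_\beta)|\le\varepsilon$.*

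*(iii) Suppose $R$ is a sample average, meaning $R_P(f)=\sum_zP(z)R_{\delta_z}(f)$ for all instances. Then the networks in Theorem 1 can be chosen with every $a_v\in\{0,\infty\}$, so that only transport is paid for.*

*Proof of Corollary 1.* (i) Network values are convex in $f$, as suprema of affine functions. They are concave in $P$ because $\Pi$ is jointly convex in $(\mathbf Q,P)$. These properties and the bounds $Pf\le R_P(f)\le\sup f$ pass to $R$. Now apply the Fenchel–Moreau theorem on $C(\mathcal Z)$ with $D(Q,P)=\sup_f\{Qf-R_P(f)\}$. By (A1), this conjugate is finite only at probability measures.

(ii) Admissible criteria are 1-Lipschitz in $f$, so it suffices to apply Theorem 1 to a finite net.

(iii) Let $N$ approximate $R$ both at $P$ and at each $\delta_z$ with $z\in\operatorname{supp}P$. Let $N^\circ$ replace every positive $a_v$ by $\infty$. The two networks agree at Dirac measures, because $\mathrm{KL}(\cdot\|\delta_z)$ takes only the values $0$ and $\infty$. By concavity,

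$$\sum_zP(z)R^N_{\delta_z}(f)\le R_P^{N^\circ}(f)\le R^N_P(f),$$

and both outer terms approximate $R_P(f)$. ∎

### 3.2. Necessity of Cycles and of Large Networks

The models in Examples 1 and 2 are trees with at most two nodes. The inequalities in the next proposition survive mixtures and limits. It follows that Theorem 1 fails if one keeps only forests, or only mixtures of networks of bounded size.

**Proposition 3.** *(i) There are finite instances with $R^N(I)\le R^N(I')$ for every network whose edges form a forest, but not for every network.*

*(ii) For each $k$, there are finite instances with $R^N(I)\le R^N(I')$ for every network with at most $k$ nodes, but not for every network.*

*Proof of Proposition 3.* Given a finite graph $G$ with colored vertices, choose distinct numbers $\rho_i\in[1,2]$, one for each color. Define an instance $I(G)$ on the vertices together with an extra point $o$:

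- distinct vertices are at distance $1$ if adjacent, and at distance $2$ otherwise;
- a vertex of color $i$ is at distance $\rho_i^{1/p}$ from $o$;
- $P=\delta_o$ and $f=d(o,\cdot)^{p/2}$.

All nonzero distances lie in $[1,2]$, so this is a metric.

Let $G$ have one vertex of each color, and let $H$ use the same colors. Suppose $R^N(I(G))\le R^N(I(H))$ for all $N$. Apply Proposition 1 to the Dirac measures and let $\zeta\to0$, using compactness. We obtain distributions $\pi_i$ on the space of $I(H)$ with $\pi_i(f^2)\le\rho_i$ and $\pi_if\ge\sqrt{\rho_i}$. Thus $f=\sqrt{\rho_i}$ almost surely, so $\pi_i$ is supported on color $i$. If $i$ and $j$ are adjacent in $G$, then $W_p^p(\pi_i,\pi_j)\le1$. Hence

$$\pi_i\text{ and }\pi_j\text{ have a coupling supported on the edges of }H.\tag{9}$$

In each part we choose $G$ and $H$ so that (9) is impossible.

(i) Let $G$ be the complete graph on colors $0,1,2,3$. In $H$, color $0$ consists of vertices $A_1,A_2,A_3$, and color $i\ge1$ consists of $(i,0)$ and $(i,1)$. Join $A_j$ to $(i,\mathbf 1\{i=j\})$. For $i\ne j$, join $(i,e)$ to $(j,1-e)$. Then (9) forces $\pi_0(A_i)+\pi_0(A_j)=1$ for all $i\ne j$, so $\pi_0$ would have mass $3/2$.

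Now take a forest network and a configuration for $I(G)$. Glue optimal couplings along the forest to get jointly distributed points $(X_v)$. Every vertex of $H$ has a neighbor of every other color. We can therefore lift each realization to $I(H)$, working outward from a root in each tree. The lift fixes $o$, preserves colors, and preserves distances along the edges of the forest. It preserves the losses and does not increase the penalty, so $R^N(I(G))\le R^N(I(H))$.

(ii) Put $M=k^2+2$. Let $G$ be a star with center $A$ and leaves $B_1,\dots,B_M$. In $H$, replace $A$ by vertices $A_1,\dots,A_M$ of the same color, and join $A_j$ to $B_i$ whenever $i\ne j$. Then (9) forces the distribution of the central color to avoid every $A_i$, which is impossible.

Take a configuration for $I(G)$ on at most $k$ nodes, with an optimal coupling for each pair. For each ordered pair of nodes, at most one leaf receives more than half of the mass sent from $A$ to the leaves. Choose two leaves $B_i,B_j$ that never do so.

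At every node, split the mass of $A$ equally between $A_i$ and $A_j$. In each coupling, draw the mass sent from $A$ to $B_i$ out of $A_j$, and the mass sent from $A$ to $B_j$ out of $A_i$. Divide the mass sent to the other leaves so as to balance the two halves. Split equally the mass that stays at $A$ or moves between $A$ and $o$. These couplings have the same costs as before, so $R^N(I(G))\le R^N(I(H))$. ∎

## 4. Application of the Equivalence to Statistical Distances

Ambiguity sets are usually specified as balls $\{Q:D(Q,P)\le\alpha\}$, so we also classify $D$ directly. In this section all data spaces are finite and all nominal distributions have full support.

A network is *rooted* if one node $r$ has $w_r=1$ and $a_r<\infty$. It defines the finite-valued divergence

$$D_N(Q,P)=\inf\{\Pi(\mathbf Q):Q_r=Q\}.$$

**Theorem 3 (Statistical distances).** *Let $D(Q,P)\in[0,\infty)$ be defined for all such pairs and be lower semicontinuous in $Q$. The following are equivalent.*

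*(a) $D(QK,PK)\le D(Q,P)$ for every nonexpansive $K$ such that $PK$ has full support. Moreover, for every $Q$ with marginals $Q_1,Q_2$,*
$$D(Q,P_1\otimes P_2)\ge D(Q_1,P_1)+D(Q_2,P_2),$$
*with equality when $Q=Q_1\otimes Q_2$.*

*(b) On every finite list of pairs, $D$ can be approximated arbitrarily well by the divergences $D_N$ of rooted networks.*

**Remark 2.** If data processing is required for all channels, these are essentially the axioms of Wilming et al. (2017), whose only solutions are multiples of relative entropy. Theorem 3 describes everything that is added once the data have a geometry.

*Proof of Theorem 3.* The argument of Lemma 1 shows that each $D_N$ satisfies (a), and (a) passes to limits. Assume (a) from now on. Additivity gives $D=0$ on the one-point space, and data processing then gives $D(P,P)=0$ for every $P$. We claim that

$$D_N(Q',P')\le D_N(Q,P)\ \text{ for all rooted }N\quad\Longrightarrow\quad D(Q',P')\le D(Q,P).\tag{10}$$

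If $Q=P$, a one-node network shows that $Q'=P'$, and (10) holds.

Otherwise put $\mathcal M=\mathcal T_n\cup\{P,Q\}$. Apply Lemma 2 to the last two rows of (4), on the convex set of maps with $\Phi(P)=P'$ and $\Phi(Q)=Q'$. If no such map were an $n^{-2}$-contraction, the multipliers would define a network rooted at $Q$, with $a_P=\infty$, such that $D_N(Q',P')\ge D_N(Q,P)+n^{-2}$. This is excluded, so a contraction exists.

Let $K$ be the channel from Proposition 2. If $x\sim Q^{\otimes n}$, then $\tau_x\to Q$ in probability. Since $W_p^p(\Phi(\tau_x),Q')\le W_p^p(\tau_x,Q)+n^{-2}$, also $\Phi(\tau_x)\to Q'$ in probability. By (6), for large $n$ each marginal $Q'_i$ of $Q^{\otimes n}K$ satisfies

$$\mathrm{TV}(Q'_i,Q')\le\varepsilon+2\varepsilon/\mathrm{TV}(Q,P).$$

On the other hand, (a) gives

$$nD(Q,P)=D(Q^{\otimes n},P^{\otimes n})\ge D(Q^{\otimes n}K,P'^{\otimes n})\ge\sum_{i=1}^nD(Q_i',P').$$

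Letting $\varepsilon\to0$ and using lower semicontinuity proves (10).

Now fix pairs $(Q^j,P^j)$, $j\le k$. The vectors $(D_N(Q^j,P^j))_j$ form a convex cone, because weights can be scaled and identifying the roots of two networks adds their divergences. Suppose the vector of values of $D$ lies outside the closure of this cone. Then some $m\in\mathbb R^k$ satisfies

$$\sum_jm_jD_N(Q^j,P^j)\ge0\ \text{ for all rooted }N,\qquad\sum_jm_jD(Q^j,P^j)<0.$$

Since $D_N\ge0$, we may increase the $m_j$ slightly to rationals and rescale them to integers. Let $(Q,P)$ be the product of $m_j$ copies of the pairs with $m_j>0$. Let $(Q',P')$ be the product of $|m_j|$ copies of the pairs with $m_j<0$. These two pairs violate (10). ∎

## 5. The Regularizer Induced by a Network

We now give the network counterpart of the asymptotic equivalence of Gao et al. (2017). Let $p>1$, $q=p/(p-1)$ and $\mathcal Z=(\mathbb R^d,\|\cdot\|)$. Let $N$ be a connected network with $A=\sum_va_v\in(0,\infty]$, and put $V_+=\{v:a_v>0\}$. Define

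$$\kappa=\max\Big\{\sum_vw_vy_v-\sum_{\{u,v\}}c_{uv}|y_v-y_u|^p:\ y\in\mathbb R^V,\ y=0\text{ on }V_+\Big\}.\tag{11}$$

The maximum is attained because $N$ is connected and $p>1$.

**Theorem 4 (Asymptotic equivalence).** *Let $P\in\mathcal P(\mathbb R^d)$, and let $f$ be bounded with a bounded continuous gradient. As $t\downarrow0$,*

$$R^N_P(tf)=t\,Pf+\frac{t^2}{2A}\operatorname{Var}_P(f)+\kappa\,t^q\,\mathbb E_P\|\nabla f\|_*^q+o(t^2+t^q).$$

**Remark 3.** In Example 1 we have $A=\infty$ and $\kappa=\max_y(y-\lambda|y|^p)$. Minimizing $\lambda\alpha^p+\kappa\,\mathbb E_P\|\nabla f\|_*^q$ over $\lambda$ gives $\alpha(\mathbb E_P\|\nabla f\|_*^q)^{1/q}$, the penalty of Gao et al. (2017). In general the expansion retains only two numbers from the network. The structure found in Section 3.2 is therefore invisible to it.

*Proof of Theorem 4.* Let $y$ attain (11). Put $S=\operatorname{supp}P$ and $G=(\mathbb E_P\|\nabla f\|_*^q)^{1/q}$. Let

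$$E_t=\max_Q\{tQf-A\,\mathrm{KL}(Q\|P)\}=tPf+\frac{t^2}{2A}\operatorname{Var}_P(f)+O(t^3).$$

The maximizer $Q^t$ is proportional to $e^{tf/A}P$ and tends to $P$.

*Lower bound.* For $z\in S$, choose $g(z)$ with $\langle\nabla f(z),g(z)\rangle=\|g(z)\|^p=\|\nabla f(z)\|_*^q$. Let $X\sim Q^t$, and let $Q_v$ be the law of $X+t^{q-1}y_vg(X)$. Then $Q_v=Q^t$ on $V_+$. Since $(q-1)p=q$, this configuration has value at least $E_t+\kappa t^qG^q+o(t^q)$.

*Upper bound.* Take a configuration whose value is at least $tPf$ and within $o(t^2+t^q)$ of the supremum. Let $\Pi$ be its penalty. Constants $C$ below do not depend on $t$.

By connectedness, $W_p^p(Q_u,Q_v)\le C\Pi$ for all $u,v$. For $v\in V_+$, the measure $Q_v$ is supported on $S$, and $\mathrm{TV}(Q_v,P)\le C\Pi^{1/2}$ by Pinsker's inequality. Hence

$$\Pi\le t\sum_vw_v(Q_vf-Pf)\le Ct(\Pi^{1/2}+\Pi^{1/p}),$$

so $\Pi=O(t^2+t^q)$.

Write $f=\varphi+h$, where $\varphi$ is smooth, compactly supported, and equal to the constant $f(z)$ near each $z\in S$. On $S$ we have $h=0$ and $\nabla h=\nabla f$. Also $|\varphi(x)-\varphi(z)|\le C\|x-z\|^p$ for all $x$ and all $z\in S$.

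Let $\bar Q=\sum_v(a_v/A)Q_v$ if $A<\infty$, and $\bar Q=P$ otherwise. In both cases $\bar Q$ is a mixture of the $Q_v$ with $v\in V_+$. Therefore $|Q_v\varphi-\bar Qf|\le C\Pi$ for every $v$. Convexity of relative entropy now gives

$$t\sum_vw_vQ_v\varphi-\sum_va_v\mathrm{KL}(Q_v\|P)\le E_t+Ct\Pi.\tag{12}$$

Each $Q_v$ tends weakly to $P$, and $W_p(Q_u,Q_v)\to0$. Integrate $\nabla h$ along the segments of an optimal coupling, and apply Hölder's inequality and bounded convergence. This yields

$$|Q_vh-Q_uh|\le G_t\,W_p(Q_u,Q_v)\quad\text{for all }u,v,\qquad\text{with }G_t\to G.$$

Put $J_{uv}=p\,c_{uv}|y_v-y_u|^{p-1}\operatorname{sgn}(y_v-y_u)$. The optimality condition for (11) says that

$$\sum_vw_vx_v=\sum_{\{u,v\}}J_{uv}(x_v-x_u)\quad\text{whenever }x=0\text{ on }V_+.$$

Applying it with $x_v=Q_vh$ gives

$$t\sum_vw_vQ_vh-\sum_{\{u,v\}}c_{uv}W_p^p(Q_u,Q_v)\le\sum_{\{u,v\}}\sup_{r\ge0}\big(tG_t|J_{uv}|r-c_{uv}r^p\big)=\kappa\,(tG_t)^q.\tag{13}$$

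For the equality, each supremum is attained at $r=(tG_t)^{q-1}|y_v-y_u|$, and we use the optimality condition with $x=y$. Adding (12) and (13) completes the proof. ∎

## 6. Concluding Remarks

Monotonicity, additivity and data processing force a learning criterion to be distributionally robust, and force its adversary to be built from relative entropy and optimal transport. The usual models are the smallest networks, and larger networks with cycles give models that cannot be obtained from them.

Our results cover finite $p$, bounded losses and finitely supported nominal distributions. The representation is by limits, and we give no bound on the size of an approximating network. Two extensions would need new ideas. One is $p=\infty$, where conditioning on a likely event is no longer a small perturbation. The other is to require (A3) only for mixtures of 1-Lipschitz maps, since the channel in Proposition 2 need not have that form.

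## Appendix A: Auxiliary Results

**Lemma 2 (Fan, Glicksberg and Hoffman 1957).** *Let $g_1,\dots,g_k$ be real-valued convex functions on a nonempty convex set $\mathcal C$, and let $\zeta\in\mathbb R$. If no point of $\mathcal C$ has $g_j<\zeta$ for all $j$, then some probability vector $\lambda$ satisfies $\sum_j\lambda_jg_j\ge\zeta$ on $\mathcal C$.*

**Lemma 3 (Method of types).** *Let $P$ and $Q$ be distributions on a finite set $\mathcal Z$.*

*(i) $|\mathcal T_n|\le(n+1)^{|\mathcal Z|}$, and $P^{\otimes n}\{x:\tau_x=\tau\}\le e^{-n\mathrm{KL}(\tau\|P)}$.*

*(ii) If $x\in(\operatorname{supp}P)^n$, then $Q^{\otimes n}(x)\le e^{n\mathrm{KL}(\tau_x\|P)}P^{\otimes n}(x)$.*

*(iii) $Q^{\otimes n}\{x:\mathrm{TV}(\tau_x,Q)>\rho\}\le2^{|\mathcal Z|}e^{-2n\rho^2}$.*

*Proof of Lemma 3.* Part (i) is in Cover and Thomas (2006, Section 11.1). Part (ii) follows from the identity $Q^{\otimes n}(x)/P^{\otimes n}(x)=e^{n\mathrm{KL}(\tau_x\|P)-n\mathrm{KL}(\tau_x\|Q)}$. Part (iii) is Hoeffding's inequality with a union bound over the subsets of $\mathcal Z$. ∎

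**Lemma 4 (Equicontinuity).** *Let $I$ and $I'$ be instances on the same finite set, with data $(d,P,f)$ and $(d',P',f')$. Suppose that $(1-\eta)d'^p\le d^p$ and $(1-\eta)P\le P'$ for some $\eta\in(0,1)$. Then every admissible $R$ satisfies*

$$R(I)\le R(I')+\eta\operatorname{osc}f'+\|f-f'\|_\infty.$$

*Proof of Lemma 4.* The channel $K(z)=(1-\eta)\delta_z+P'-(1-\eta)P$ is nonexpansive from $d$ to $d'$, and $PK=P'$. Moreover $f\le Kf'+\eta\operatorname{osc}f'+\|f-f'\|_\infty$. Apply (A1) and then (A3). ∎
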